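# Convergence of Iterated Value Aggregation for Policy Improvement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Value aggregation is often described as one approximate policy iteration step from an expert. We study what happens when this step is repeated, with the last policy of each run serving as the expert of the next. Greedy policy iteration over a restricted class can diverge, and so can value aggregation when its stability constant $\theta$ exceeds one. We show that their combination is stable near local minima for every $\theta$: with a fixed number of rounds per run, every nondegenerate interior local minimum attracts. Under a sharp curvature condition that puts no limit on $\theta$, the cost decreases monotonically without a step size or trust region. In the basic convex case, the worst-case number of rounds needed is $(2/\pi+o(1))\theta^2e^{\pi\theta}$, and the best reweighting of the data reduces it to $\Theta(\theta^2\ln\theta)$. Stopping each run at a random time removes the curvature condition and gives global convergence to stationarity.

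## 1 INTRODUCTION

Value aggregation (Ross and Bagnell, 2014) learns a policy from an expert's cost-to-go. In each round it runs the current policy, adds the visited states to a dataset, and refits the policy to all the data. Cheng and Boots (2018) found a constant $\theta$ that governs the last policy of this process. The policies converge when $\theta<1$ and can diverge when $\theta>1$. They also pointed out that the expert may be the learner's own initial policy, so that a run acts as one step of policy iteration.

This suggests taking a second step. *If the last policy becomes the next expert, does the sequence of experts improve, and where does it go?*

Earlier work gives reasons to expect failure. Finding the equilibrium of a single run is PPAD-hard in general (Cheng et al., 2020), and in the closely related setting of performative prediction hardness begins just above $\theta=1$ (Anagnostides et al., 2026). Regret guarantees hold for arbitrary $\theta$, but they concern a selected policy or a mixture and carry an additive error (Ross and Bagnell, 2014; Farina and Perdomo, 2026). Approximate policy iteration has its own instabilities. It is usually made monotone by damping the update (Kakade and Langford, 2002; Schulman et al., 2015) or by changing policy evaluation (Eshwar et al., 2025). Dual policy iteration (Sun et al., 2018) alternates imitation with updates of the expert, and uses trust regions for both.

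The closest precedent comes from linear output-feedback control. Each iteration of the method of Levine and Athans (1970) solves a nonlinear equation which, in our terms, defines the equilibrium of a run. The descent property of an exact solution is classical there (Mäkilä and Toivonen, 1987). It does not tell us whether value aggregation approaches that solution, or what happens after finitely many rounds.

We answer both questions for general dynamics. When the expert belongs to the policy class, the curvature of the true cost controls the stability of a run. This gives a constant $\kappa$ that can be zero while $\theta$ is arbitrarily large. Section 4 illustrates the effect. Section 5 proves monotone improvement for $\kappa<1$, shows failure at $\kappa=1$, determines the number of rounds needed, and treats general problems by random stopping. Section 6 finds the optimal order of the number of rounds over all data weightings.

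## 2 PROBLEM SETUP

Consider a Markov decision process with horizon $T$. We identify a policy with its parameter $x$ in a compact convex set $\mathcal X\subset\mathbb R^d$, equipped with any norm $\|\cdot\|$. Let $J(x)$ be the expected total cost and $J_*=\min_{\mathcal X}J$. Write $d_{y|t}$ for the state distribution of policy $y$ at time $t$, and $A_{z|t}=Q_{z|t}-V_{z|t}$ for the advantage function of policy $z$. The loss defined by an expert $z\in\mathcal X$ is

$$F_z(y,x)=\sum_{t=0}^{T-1}\mathbb E_{s\sim d_{y|t}}\,\mathbb E_{a\sim x(s)}\big[A_{z|t}(s,a)\big].$$

This is $T$ times the function $F$ of Cheng and Boots (2018). We take $F$ to be twice continuously differentiable in $(z,y,x)$ on a neighborhood of $\mathcal X^3$. The symbols $\nabla_1$ and $\nabla_2$ denote gradients in $y$ and $x$, and a subscript $1{:}n$ denotes a sum.

The upper bounds use the decision process only through two identities:

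$$F_z(x,x)=J(x)-J(z),\qquad F_z(y,z)=0. \tag{1}$$

The first is the performance difference lemma (Kakade and Langford, 2002). The second holds because a policy has zero mean advantage over itself in every state.

## 3 ITERATED VALUE AGGREGATION

### 3.1 Motivation

A greedy step from $z$ predicts the improvement

$$g(z)=-\min_{x\in\mathcal X}F_z(z,x)\ge0,$$

which is the policy advantage of Kakade and Langford (2002). By (1), $\nabla_2F_z(z,z)=\nabla J(z)$. Thus, for convex losses, $g(z)=0$ exactly when $z$ is a first-order stationary point of $J$ on $\mathcal X$.

The prediction ignores the change of state distribution, so the greedy step may increase $J$. Our goal is to show that aggregation realizes a fixed fraction of $g(z)$, however small $g(z)$ is.

### 3.2 Algorithm

A *run* with expert $z$ starts at $x_1=z$ and performs $N$ rounds of

$$f_n=F_z(x_n,\cdot),\qquad x_{n+1}=\arg\min_{x\in\mathcal X}f_{1:n}(x). \tag{2}$$

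Write $\Phi_N(z)=x_{N+1}$ for its last policy. *Iterated value aggregation* is the sequence $z_{k+1}=\Phi_N(z_k)$, where each run starts with an empty dataset. For $N=1$, this is greedy policy iteration on the current policy's states.

## 4 CAN THE LAST POLICY TEACH?

**A Motivating Example.** Identify $\mathbb R^2$ with $\mathbb C$, with $\langle v,w\rangle=\operatorname{Re}(\bar vw)$. For $b\in\mathbb C$, consider the two-step problem

$$s_1=ba_0,\qquad c_0=\tfrac14|a_0|^2,\qquad c_1=\tfrac14|a_1|^2+\langle s_1,a_1\rangle .$$

The policies are $a_0=a_1=x$, with $x$ in the unit disc. Put $h=1+2\operatorname{Re}b$. Then

$$J(x)=\tfrac h2|x|^2,\qquad F_z(y,x)=\tfrac12(|x|^2-|z|^2)+\langle by+\bar bz,\,x-z\rangle,$$

and the stability constant is $\theta=|b|$.

For small $z$ the constraint is inactive. With $\lambda=1+b$ and $\eta_n=1/n$, the update (2) is $x_{n+1}=x_n-\eta_n(\lambda x_n+\bar bz)$. Hence

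$$\Phi_N(z)=\big(1-h\psi_N(\lambda)\big)z,\qquad \psi_N(\lambda)=\frac{1-P_N(\lambda)}{\lambda},\qquad P_N(\lambda)=\prod_{n=1}^N(1-\eta_n\lambda). \tag{3}$$

For $b=1$, policy iteration moves away from the optimum: $\Phi_1(z)=-2z$. For $b=10i$, a little aggregation is harmful: $\Phi_1(z)=0$, but $\Phi_2(z)=5iz$.

However, whenever $J$ is strictly convex we have $\operatorname{Re}\lambda>1/2$. Then $P_N(\lambda)\to0$, and the multiplier in (3) tends to $-\bar b/(1+b)$. This has modulus less than one, because $|1+b|^2-|b|^2=h$. So in this example convexity stabilizes both the run and the sequence of experts, for any size of $\theta$.

The divergent example of Cheng and Boots (2018) also has a convex quadratic cost. Its expert lies outside the policy class, so the second identity in (1) is unavailable there.

## 5 THEORETICAL ANALYSIS

Within a run we fix $z$ and write $F=F_z$ and $g=g(z)$.

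### 5.1 Classical Result

We keep the convexity and continuity assumptions of Cheng and Boots (2018).

**Assumption 1.** For all $z,y,y',x\in\mathcal X$, the function $F_z(y,\cdot)$ is $\alpha$-strongly convex, and $\|\nabla_2F_z(y,x)-\nabla_2F_z(y',x)\|_*\le\beta\|y-y'\|$. Set $\theta=\beta/\alpha$.

Integration along a segment gives

$$|F(y,x)-F(y,x')-F(y',x)+F(y',x')|\le\beta\|y-y'\|\,\|x-x'\|. \tag{4}$$

Call $u$ an *equilibrium* if it minimizes $F(u,\cdot)$. The minimizer of $F(y,\cdot)$ is continuous in $y$, so an equilibrium exists by Brouwer's theorem. The next proposition is a quantitative form of the Levine–Athans descent property. We prove it through a lemma that will also be used for stochastic problems.

**Lemma 1.** Let $Y$ be a random policy with $\mathbb E\|Y-z\|\le r$, and let $\xi=\theta r\sqrt{\alpha/2}$. There is a deterministic $w\in\mathcal X$ with $-\mathbb EF(Y,w)\ge(\sqrt g-\xi)_+^2$.

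*Proof.* Let $x^+$ minimize $F(z,\cdot)$ and put $\rho=\|x^+-z\|$. If $\xi\ge\sqrt g$, take $w=z$. If $\xi=0$, take $w=x^+$. Otherwise let $s=1-\xi/\sqrt g$ and $w=z+s(x^+-z)$. By (1), (4) and strong convexity,

$$-\mathbb EF(Y,w)\ge sg+\tfrac\alpha2s(1-s)\rho^2-s\beta r\rho\ge s\Big(g-\frac{\xi^2}{1-s}\Big)=(\sqrt g-\xi)^2.\qquad\square$$

**Proposition 1.** For any equilibrium $u$, the improvement $\Delta=J(z)-J(u)$ satisfies $\Delta\ge\frac\alpha2\|u-z\|^2$ and $\Delta\ge g/(1+\theta)^2$.

*Proof.* By (1), $\Delta=F(u,z)-F(u,u)=-\min F(u,\cdot)$. Strong convexity gives the first bound. Lemma 1 with $Y=u$ then gives $\sqrt\Delta\ge\sqrt g-\theta\sqrt\Delta$. $\square$

### 5.2 New Structural Assumptions

To describe a finite run, we introduce two second-order constants.

**Assumption 2.** There are $\mu,\gamma\ge0$ such that, for all $z,y,y',x\in\mathcal X$,

$$J(y')\ge J(y)+\langle\nabla J(y),y'-y\rangle-\tfrac\mu2\|y'-y\|^2,$$

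$$\big\|\nabla_2F_z(y',x)-\nabla_2F_z(y,x)-\partial_y\nabla_2F_z(y,x)[y'-y]\big\|_*\le\tfrac\gamma2\|y'-y\|^2 .$$

Here $\mu$ measures the nonconvexity of the cost, and $\gamma$ measures the nonlinearity of the distribution shift. Both are finite if $F$ is three times continuously differentiable.

For example, consider finite-horizon linear-quadratic control with output feedback and nonnegative state costs. Suppose the action cost and the second moment of the initial observation are positive definite. Then $F$ is polynomial and uniformly strongly convex in $x$, so Assumptions 1 and 2 hold on every compact convex set of gains.

Define

$$\kappa(z)=\min\left\{(2\theta-1)_+,\ \ \frac\mu\alpha+\frac\gamma\alpha\sqrt{\frac{2(J(z)-J_*)}{\alpha}}\right\}.$$

The condition $\kappa(z)<1$ holds whenever $\theta<1$. It also holds, for any $\beta$, when $\mu<\alpha$ and $J(z)-J_*<\alpha(\alpha-\mu)^2/(2\gamma^2)$. Moreover, $\kappa$ cannot increase as the expert improves.

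### 5.3 Guarantee on the Sequence of Experts

**Theorem 1.** Suppose Assumptions 1 and 2 hold and $\kappa=\kappa(z_0)<1$. If

$$N\ge\big((4\theta+3)^2e^{\pi\theta}\big)^{1/(1-\kappa)},$$

then for every $k\ge0$,

$$J(z_{k+1})\le J(z_k)-\frac{g(z_k)}{2(1+\theta)^2}. \tag{5}$$

Consequently $\sum_kg(z_k)\le2(1+\theta)^2(J(z_0)-J_*)$, and every limit point of $\{z_k\}$ is stationary. If $J$ is convex, then $J(z_k)\to J_*$.

The bound has no approximation error and no regret term. The same finite $N$ therefore serves at every accuracy. The next theorem shows that neither the condition on $\kappa$ nor the exponential can be removed.

**Theorem 2.**

(a) For every $\theta>1$, there is a problem with $\beta/\alpha\le\theta$ and $\kappa\equiv1$ such that, for infinitely many $N$, the experts converge to the global *maximizer* of $J$ from every nearby start.

(b) Let $N_\theta=\frac2\pi\theta^2e^{\pi\theta}$. Fix $\delta\in(0,1)$, let $\theta$ be sufficiently large, and consider problems with $\beta/\alpha\le\theta$ and $\mu=\gamma=0$.

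- If $N\ge(1+\delta)N_\theta$, then $J(\Phi_N(z))\le J(z)$ for every such problem and every $z$.
- If $1\le N\le(1-\delta)N_\theta$, then some such problem has a strongly convex cost and satisfies $J(\Phi_N(z))>J(z)$ throughout a punctured neighborhood of its minimizer.

Near a local minimum, Assumption 2 is unnecessary. At an interior stationary point $z^\circ$, let $\Lambda=\nabla^2J$, $H=\partial_x\nabla_2F$ and $B=\partial_y\nabla_2F$, with all arguments equal to $z^\circ$.

**Theorem 3.** Under Assumption 1, $z^\circ$ is a fixed point of $\Phi_N$, and the following hold.

(a) If $\Lambda\succ0$ and $N\ge(4\theta+3)^2e^{\pi\theta}$, the experts converge linearly to $z^\circ$ from every nearby start.

(b) Suppose $\Lambda$ is nonsingular and has a negative eigenvalue, and $I+H^{-1}B$ has no eigenvalue on the imaginary axis. Then the Jacobian of $\Phi_N$ at $z^\circ$ has spectral radius greater than one for all large $N$.

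Theorem 3 has an explanation in numerical linear algebra. The policy Hessian decomposes as $\Lambda=H+B+B^\top$ (cf. Furmston and Lever, 2015). Policy iteration preconditions the gradient by $H$, as in a Jacobi splitting. A long, stable run of value aggregation preconditions it by $H+B$, as in a Gauss–Seidel splitting. The latter splitting converges exactly when $\Lambda\succ0$, by the energy identity behind the Ostrowski–Reich theorem (see Varga, 2000). Theorems 2 and 3 are proved in Appendix A.

### 5.4 Proof of Theorem 1

Fix an equilibrium $u$ and put $e_n=\|x_n-u\|$. The first lemma gives an inequality of the Minty type, a standard tool for equilibrium problems (see Cheng et al., 2020). Here it is a consequence of (1).

**Lemma 2.** For all $x\in\mathcal X$, $\;F(x,u)-F(x,x)\le\frac{\alpha\kappa(z)}2\|x-u\|^2$.

*Proof.* By (4) and strong convexity of $F(u,\cdot)$, the left side is at most $(\beta-\alpha/2)\|x-u\|^2$. This gives the first term in $\kappa(z)$.

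For the second, $F(y,z)=0$ implies

$$F(y,u)=\int_0^1\langle\nabla_2F(y,z+s(u-z)),\,u-z\rangle\,ds.$$

Applying Assumption 2 under the integral gives

$$F(x,u)\le F(u,u)+\langle\nabla_1F(u,u),x-u\rangle+\tfrac\gamma2\|u-z\|\,\|x-u\|^2.$$

Since $F(x,x)=J(x)-J(z)$, Assumption 2 also gives

$$F(x,x)\ge F(u,u)+\langle\nabla_1F(u,u)+\nabla_2F(u,u),x-u\rangle-\tfrac\mu2\|x-u\|^2.$$

Subtract these inequalities. We have $\langle\nabla_2F(u,u),x-u\rangle\ge0$ by optimality of $u$, and $\|u-z\|^2\le2(J(z)-J_*)/\alpha$ by Proposition 1. $\square$

Next we refine the usual regret recursion. Adding one extra loss to the potential makes the terms that would require a gradient bound telescope.

**Lemma 3.** For $v\in\mathcal X$, define

$$\phi=F(v,\cdot)-\min F(v,\cdot),\qquad U_n=f_{1:n}(v)-f_{1:n}(x_{n+1}),\qquad W_n=U_n+\phi(x_{n+1}).$$

Then, for $n\ge2$,

$$W_n\le W_{n-1}+f_n(v)-f_n(x_n)+\frac{\alpha\theta^2}{2(n-1)}\|x_n-v\|^2.$$

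*Proof.* Let $s=\|x_{n+1}-x_n\|$. Since $x_n$ minimizes $f_{1:n-1}$,

$$U_n\le U_{n-1}-\tfrac{(n-1)\alpha}2s^2+f_n(v)-f_n(x_{n+1}).$$

By (4), $f_n(x_n)-f_n(x_{n+1})\le\phi(x_n)-\phi(x_{n+1})+\beta\|x_n-v\|s$. Combine the two and maximize over $s$. $\square$

We will use the product

$$C(t):=t^2\prod_{n\ge2}\Big(1+\frac{t^2}{n(n-1)}\Big)=\frac{\cosh\big(\pi\sqrt{t^2-1/4}\big)}\pi\le\frac{e^{\pi t}}2\qquad(t\ge0). \tag{6}$$

To verify the equality, put $\omega^2=t^2-\frac14$. The product up to $N$ equals

$$N\prod_{n=1}^N\Big(1-\frac1{2n}\Big)^2\prod_{n=1}^N\Big(1+\frac{\omega^2}{(n-1/2)^2}\Big),$$

and the product formulas of Wallis and Euler give the limit.

**Proposition 2.** If $\kappa(z)\le\kappa$, then $e_n^2\le e^{\pi\theta}n^{\kappa-1}e_1^2$ for all $n\ge1$.

*Proof.* Take $v=u$ in Lemma 3. Strong convexity gives $U_n\ge\frac{n\alpha}2e_{n+1}^2$ and $\phi(x_{n+1})\ge\frac\alpha2e_{n+1}^2$. Hence $W_n\ge\frac{(n+1)\alpha}2e_{n+1}^2$. Summing (4) gives

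$$U_n+n\phi(x_{n+1})\le\beta\,e_{1:n}\,e_{n+1},\qquad\text{and so}\qquad e_{n+1}\le\frac\theta n\,e_{1:n}. \tag{7}$$

In particular, $W_1\le\alpha\theta^2e_1^2$. For $n\ge2$, Lemmas 2 and 3 give

$$W_n\le W_{n-1}+\frac\alpha2\Big(\kappa+\frac{\theta^2}{n-1}\Big)e_n^2\le\Big(1+\frac\kappa n\Big)\Big(1+\frac{\theta^2}{n(n-1)}\Big)W_{n-1}. \tag{8}$$

Thus $W_n\le\alpha C(\theta)n^\kappa e_1^2$. The claim follows from (6), and is trivial for $e_1$. $\square$

It remains to convert distance into cost.

**Lemma 4.** Suppose $x_{N+1}$ minimizes $\sum_{n\le N}p_nf_n$ for a probability vector $p$. Put $\bar e_N=\sum_np_ne_n$. Then

$$J(x_{N+1})-J(z)\le-\Delta+\beta e_{N+1}(e_1+e_{N+1}+\bar e_N). \tag{9}$$

If $e_{N+1}\le\varepsilon e_1$ and $\bar e_N\le2\varepsilon e_1$ with $\varepsilon\le1/(4\theta+3)$, the right side is at most $-\Delta/2$.

*Proof.* Write $x=x_{N+1}$. Its optimality and (4) give $F(u,x)-F(u,u)\le\beta\bar e_Ne_{N+1}$. By (1) and (4), $F(x,x)\le F(u,x)+\beta e_{N+1}\|x-z\|$. These prove (9).

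For the last claim, $\alpha e_1^2\le2\Delta$ bounds the error term by

$$2\theta\varepsilon(1+3\varepsilon)\Delta\le\frac{2\theta(4\theta+6)}{(4\theta+3)^2}\Delta\le\frac\Delta2.\qquad\square$$

*Proof of Theorem 1.* Consider a run whose expert satisfies $\kappa(z)\le\kappa$. Let $\varepsilon^2=e^{\pi\theta}N^{\kappa-1}$, so that $\varepsilon\le1/(4\theta+3)$. Proposition 2 gives $e_{N+1}\le\varepsilon e_1$. Since $\frac1N\sum_{n\le N}n^{(\kappa-1)/2}\le2N^{(\kappa-1)/2}$, it also gives $\bar e_N\le2\varepsilon e_1$.

Lemma 4 and Proposition 1 now prove (5) for this run. The next expert has no larger cost, hence no larger $\kappa$, and induction gives (5) for all $k$. The remaining claims follow by summation and continuity of $g$. $\square$

### 5.5 Random Stopping and Stochastic Problems

In Theorem 2(a), every run stops at the same unfavorable phase of an oscillation. Random stopping, a familiar device in nonconvex optimization (Ghadimi and Lan, 2013), prevents this.

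Before each run, draw $n$ uniformly from $\{1,\dots,N\}$, and then draw $\tau$ uniformly from $\{1,\dots,n\}$. Perform $\tau-1$ rounds and promote the last policy $x_\tau$. No policies are compared, and none is stored for later selection.

**Theorem 4.** Under Assumption 1 alone, random stopping satisfies the following for every $\theta$ and every $z_0$.

(a) There is $N_1(\theta)$, depending only on $\theta$, such that for $N\ge N_1(\theta)$,

$$\mathbb E[J(z_{k+1})\mid z_k]\le J(z_k)-\frac{g(z_k)}{2(1+2\theta)^2}.$$

Almost surely, $\sum_kg(z_k)<\infty$ and every limit point is stationary.

(b) Suppose each $f_n$ is replaced by a sampled loss that has conditional mean $f_n$ and is almost surely $\alpha$-strongly convex and $G$-Lipschitz. Then for all $N,K\ge1$,

$$\frac1K\sum_{k<K}\mathbb Eg(z_k)\le(1+2\theta)^2\left(\frac{J(z_0)-J_*}K+\frac{G^2(1+\ln N)^2}{2\alpha N}\right).$$

Part (b) needs only one such sample per round. The bound has no explicit dependence on dimension, and the algorithm uses none of $\alpha$, $\beta$ and $G$. The proof is in Appendix B.

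## 6 REWEIGHTING

The factor $e^{\pi\theta}$ comes from the early rounds, when each new loss has a large weight. It resembles the exponential transient of gradient descent with steps of order $1/n$ (Bach and Moulines, 2011). We therefore consider general weights $\eta_1=1$ and $\eta_2,\dots,\eta_N\in[0,1]$, fixed in advance:

$$\bar f_n=(1-\eta_n)\bar f_{n-1}+\eta_nf_n,\qquad x_{n+1}=\arg\min_{\mathcal X}\bar f_n .$$

**Theorem 5.**

(a) Suppose Assumptions 1 and 2 hold, $\theta\ge1$ and $\kappa=\kappa(z_0)<1$. Take $\eta_n=\eta=(1-\kappa)/(18\theta^2)$ for $n\ge2$. Then the conclusions of Theorem 1 hold for

$$N\ge1+\frac{72\,\theta^2\ln(7\theta^2)}{(1-\kappa)^2}.$$

(b) Fix $\delta>0$ and let $\theta$ be sufficiently large. For every choice of weights with $N\le(16-\delta)\theta^2\ln\theta$, the failure described in Theorem 2(b) occurs.

*Proof.* Part (b) is proved in Appendix A. For (a), let $v_n=\bar f_n(u)-\bar f_n(x_{n+1})\ge\frac\alpha2e_{n+1}^2$. Let $\bar e_n$ be the average of $e_1,\dots,e_n$ with the weights of $\bar f_n$.

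By (4), $\bar f_n-\bar f_{n-1}$ is $\eta\beta(e_n+\bar e_{n-1})$-Lipschitz. Strong convexity of $\bar f_{n-1}$ then gives

$$\bar f_n(x_n)-\bar f_n(x_{n+1})\le\tfrac\alpha2\eta^2\theta^2(e_n+\bar e_{n-1})^2.$$

Together with Lemma 2, this yields

$$v_n\le(1-\eta)v_{n-1}+\tfrac\alpha2\eta\kappa e_n^2+\tfrac\alpha2\eta^2\theta^2(e_n+\bar e_{n-1})^2.$$

Put $q^2=1-\eta(1-\kappa)/2$ and $E_n=\theta q^{n-1}e_1$. We claim that $v_n\le\frac\alpha2E_n^2$ and $\bar e_n\le2E_n$.

For $n=1$, (7) gives $v_1\le\beta e_1e_2-\frac\alpha2e_2^2\le\frac\alpha2E_1^2$, and $\bar e_1=e_1$. If the claim holds at $n-1$, then $e_n\le E_{n-1}$, so

$$v_n\le\tfrac\alpha2E_{n-1}^2(1-\eta+\eta\kappa+9\eta^2\theta^2)=\tfrac\alpha2E_n^2,\qquad \bar e_n\le(2-\eta)E_{n-1}\le2E_n.$$

The last step uses $q\ge q^2\ge1-\eta/2$.

The choice of $N$ gives $\theta q^{N-1}\le1/(7\theta)\le1/(4\theta+3)$. Lemma 4 and the induction in the proof of Theorem 1 complete the argument. $\square$

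## 7 CONCLUSION

When the expert lies in the policy class, a large stability constant need not destabilize value aggregation. Near a nondegenerate local minimum, it only determines how long a run must be before its last policy can safely become the expert. The worst-case length is exponential in $\theta$ for uniform aggregation and nearly quadratic for the best weights.

The analysis assumes strongly convex losses and exact minimization. For nonconvex costs it gives stationarity, not global optimality. We have not determined the sharp number of rounds for $0<\kappa<1$, and we do not claim a better complexity than tuned policy gradient methods.

# Appendix

## A Proofs

### A.1 Proof of Theorem 2(a)

Use the example of Section 4 with $b=-1+i\omega$, where $0<\omega\le1$ and $1+\omega^2\le\theta^2$. Then $J(x)=-\frac12|x|^2$, $\alpha=\mu=1$, $\gamma=0$ and $\kappa\equiv1$. The multiplier in (3) is

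$$\frac{1+i\omega-P_N(i\omega)}{i\omega}.$$

The modulus of $P_N(i\omega)$ increases to a limit $p$. Since $\sum_{n\ge2}n^{-2}<2/3$, we have $1\le p/\sqrt{1+\omega^2}\le e^{\omega^2/3}$. The argument of $P_N(i\omega)$ is $-\sum_{n\le N}\arctan(\omega/n)$. It diverges with increments tending to zero, so it accumulates at every angle.

Along a subsequence, the modulus of the multiplier therefore tends to

$$\frac{p-\sqrt{1+\omega^2}}\omega\le\frac{\sqrt2\,(e^{\omega^2/3}-1)}\omega<0.6.$$

For infinitely many $N$, the map $\Phi_N$ thus contracts a neighborhood of the maximizer $0$. $\square$

### A.2 Upper Bound in Theorem 2(b)

We may take $\beta=\alpha\theta$. Here $\kappa=0$. We sharpen Proposition 2 by starting (8) at $m=\lceil\theta^{1/3}\rceil$. By (7),

$$e_{1:m}\le e_1\prod_{k<m}\Big(1+\frac\theta k\Big)\le e_1\frac{\theta^{m-1}}{(m-1)!}\exp\Big(\frac{m^2}{2\theta}\Big).$$

Also by (7),

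$$W_m\le\beta e_{1:m}e_{m+1}-\frac{(m-1)\alpha}2e_{m+1}^2\le\frac{\alpha\theta^2(e_{1:m})^2}{2(m-1)}\le(1+o(1))\frac{\alpha e_1^2}2\,\frac{\theta^{2m}}{m!\,(m-1)!}.$$

The last fraction is at most the product in (6), at $t=\theta$, truncated at $m$. Applying (8) for $n>m$ gives

$$e_{N+1}^2\le(1+o(1))\frac{C(\theta)}Ne_1^2=(1+o(1))\frac{e^{\pi\theta}}{2\pi N}e_1^2,$$

where $o(1)$ depends only on $\theta$.

For $N\ge(1+\delta)N_\theta$, it follows that $2\theta e_{N+1}\le(1+o(1))e_1/\sqrt{1+\delta}$. As in the proof of Theorem 1, $\bar e_N=O(e_1/\theta)$. Since $\Delta\ge\frac\alpha2e_1^2$, the right side of (9) is nonpositive for large $\theta$. $\square$

### A.3 Lower Bounds in Theorems 2(b) and 5(b)

Formula (3) holds for general weights. Its problems with $h>0$ have strongly convex cost and $\mu=\gamma=0$. If the stated failure does not occur, then

$$|1-h\psi_N(\lambda)|\le1\quad\text{whenever}\quad|\lambda-1|\le\theta,\quad h=2\operatorname{Re}\lambda-1>0. \tag{10}$$

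We derive both lower bounds on $N$ from (10). All $o(1)$ terms refer to $\theta\to\infty$ and are uniform in the weights and in $N$.

**Small weights have substantial total mass.** Let $S=\{2\le n\le N:\eta_n<5/\theta^2\}$ and $\sigma=\sum_{n\in S}\eta_n$. Choose $\lambda$ with $\operatorname{Re}\lambda=5/2$ and $|\lambda-1|=\theta$. Then $h=4$, so (10) gives $|\psi_N|\le1/2$, and hence $|P_N|\le(\theta+3)/2$. The first factor of $P_N$ has modulus $\theta$. For $\theta\ge9$ we obtain

$$\prod_{n=2}^N\big(1-5\eta_n+(\theta^2+4)\eta_n^2\big)\le\frac49.$$

Factors outside $S$ are at least one. The product over $S$ is at least $1-5\sigma$. Hence $\sigma\ge1/9$.

**The phase must turn.** Now take $\lambda=\frac12+i\omega$ with $0\le\omega\le\omega_\theta:=\sqrt{\theta^2-1/4}$. Condition (10) implies $\operatorname{Re}\psi_N\ge0$ for $h>0$, and by continuity also on this segment. Equivalently,

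$$\operatorname{Re}\frac{P_N(\lambda)}\lambda\le\frac1{2|\lambda|^2}.$$

On the segment, $|\lambda|\le\theta$ and $|1-\eta\lambda|^2=1-\eta+\eta^2|\lambda|^2$. The arguments of $1/\lambda$ and of each factor $1-\eta_n\lambda$ are nonincreasing in $\omega$. For $n\in S$, the rate of decrease is

$$\frac{\eta_n(1-\eta_n/2)}{|1-\eta_n\lambda|^2}\ge\frac{\eta_n}2.$$

So $P_N(\lambda)/\lambda$ is real and positive for some $\omega\in[\omega_\theta-4\pi/\sigma,\ \omega_\theta]$. At this point,

$$|P_N(\lambda)|^2\le\frac1{4|\lambda|^2},\qquad|\lambda|=\theta-O(1). \tag{11}$$

**General weights.** The first factor of $|P_N|^2$ is $|\lambda|^2$, and every other factor is at least $1-1/(4|\lambda|^2)$. By (11),

$$\Big(1-\frac1{4|\lambda|^2}\Big)^{N-1}\le\frac1{4|\lambda|^4}.$$

Thus $N\ge(16-o(1))\theta^2\ln\theta$, which proves Theorem 5(b).

**Uniform weights.** For $\eta_n=1/n$, formula (6) gives

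$$|P_N(\lambda)|^2=\frac{|\lambda|^2}N\prod_{n=2}^N\Big(1+\frac{|\lambda|^2}{n(n-1)}\Big)\ge\frac{\cosh(\pi\omega)}{\pi N}e^{-\theta^2/N}.$$

The bound for general weights shows that $\theta^2/N=o(1)$. Then (11) yields

$$N\ge(1-o(1))\,e^{-4\pi^2/\sigma}N_\theta. \tag{12}$$

Since $\sigma\ge1/9$, this makes $N$ exponential in $\theta$. Consequently $\sigma=\sum_{\theta^2/5<n\le N}1/n\to\infty$. Using (12) again gives $N\ge(1-o(1))N_\theta$. $\square$

### A.4 Proof of Theorem 3

The identity $F_z(y,z)=0$ shows that the second derivative of $F$ in $y$ vanishes at $z^\circ$. Differentiating the first identity in (1) twice therefore gives $\Lambda=H+B+B^\top$. Differentiating $\nabla_2F_z(z,z)=\nabla J(z)$ then gives $\partial_z\nabla_2F=B^\top$.

For $z=z^\circ$, all iterates equal $z^\circ$. Since $H\succ0$, the implicit function theorem shows that each $x_n$ is continuously differentiable in $z$ nearby. Its Jacobian $D_n$ at $z^\circ$ satisfies

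$$D_1=I,\qquad D_{n+1}=D_n-\tfrac1nH^{-1}\big((H+B)D_n+B^\top\big).$$

With $L=I+H^{-1}B$, the solution is

$$D_{N+1}=I-\psi_N(L)H^{-1}\Lambda. \tag{13}$$

**(a)** The matrix $D_{N+1}$ is the exact map $\Phi_N$ of the unconstrained quadratic model

$$\tilde F_z(y,x)=\tfrac12x^\top Hx-\tfrac12z^\top Hz+(x-z)^\top(By+B^\top z),\qquad\tilde J(x)=\tfrac12x^\top\Lambda x.$$

This model satisfies (1) and Assumptions 1 and 2, with the same $\alpha,\beta$ and with $\mu=\gamma=0$. Given $z\ne0$, apply Theorem 1 on a ball whose interior contains the $N+1$ iterates. The model has $g(z)=\frac12z^\top\Lambda H^{-1}\Lambda z>0$, so $\tilde J(D_{N+1}z)<\tilde J(z)$.

Thus $D_{N+1}$ is a strict contraction in the norm defined by $\Lambda$. By continuity of the Jacobian, so is $\Phi_N$ near $z^\circ$.

**(b)** The bound $|1-\lambda/n|^2\le\exp(-2\operatorname{Re}\lambda/n+|\lambda|^2/n^2)$ shows that $P_N\to0$ locally uniformly on $\operatorname{Re}\lambda>0$. For $\operatorname{Re}\lambda<0$, we have $|P_N(\lambda)|\to\infty$.

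Suppose first that $L$ has an eigenvalue with negative real part. Then $|\psi_N|\to\infty$ at every such eigenvalue, and $\psi_N(\lambda)\to1/\lambda\ne0$ at the others. By (13), $|\det(I-D_{N+1})|\to\infty$, so the spectral radius tends to infinity.

Otherwise all eigenvalues of $L$ have positive real part, and $P_N(L)\to0$. Then $D_{N+1}\to E=I-R$, where $R=(H+B)^{-1}\Lambda$ is invertible. Using $\Lambda=(H+B)R$ gives the classical energy identity

$$\Lambda-E^\top\Lambda E=R^\top HR\succ0.$$

So the form $q(v)=-v^\top\Lambda v$ satisfies $q(Ev)\ge(1+c)q(v)$ for some $c>0$. Choose $v$ with $q(v)>0$. Then $E^kv$ grows exponentially, and $E$ has spectral radius greater than one. By continuity, the same holds for $D_{N+1}$ when $N$ is large. $\square$

## B Analysis of Random Stopping

Consider one run, continued for all $N$ rounds for the purpose of analysis. Let $\hat f_n$ be the loss used in round $n$, so that $\hat f_n=f_n$ in part (a). Subtracting $\hat f_n(z)$ changes neither the iterates nor the conditional mean, so assume $\hat f_n(z)=0$. Define

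$$M_n=-\min_{\mathcal X}\hat f_{1:n},\qquad m_n=\sqrt{\mathbb EM_n/n},\qquad\mathcal M=\frac1N\sum_{n\le N}m_n^2,\qquad\Delta_n=J(z)-J(x_n).$$

Put $\ell=1+\ln N$. The definition of $\tau$ gives

$$\mathbb E\Delta_\tau=\frac1N\sum_{n\le N}\frac{\mathbb E\Delta_{1:n}}n. \tag{14}$$

**A lower bound on $\mathcal M$.** Strong convexity gives $M_n\ge\frac{n\alpha}2\|x_{n+1}-z\|^2$. Since $x_1=z$,

$$\xi_n:=\theta\sqrt{\frac\alpha2}\cdot\frac1n\sum_{k\le n}\mathbb E\|x_k-z\|\le\frac\theta n\sum_{k<n}m_k. \tag{15}$$

Let $Y$ be uniform among $x_1,\dots,x_n$. For any deterministic $w$, we have $m_n^2\ge-\frac1n\mathbb E\hat f_{1:n}(w)=-\mathbb EF(Y,w)$. Lemma 1 therefore gives $\sqrt g\le m_n+\xi_n$.

Take Euclidean norms over $n\le N$ and use Hardy's inequality, $\sum_n(m_{1:n}/n)^2\le4\sum_nm_n^2$. The result is

$$\mathcal M\ge\frac g{(1+2\theta)^2}. \tag{16}$$

**Proof of Theorem 4(b).** The standard follow-the-leader estimate is

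$$\hat f_{1:n}(x_n)-\hat f_{1:n}(x_{n+1})\le\max_{s\ge0}\Big(Gs-\frac{n\alpha}2s^2\Big)=\frac{G^2}{2\alpha n}.$$

Thus $M_n\le M_{n-1}-\hat f_n(x_n)+G^2/(2\alpha n)$, with $M_0=0$. By (1), $\mathbb E\hat f_n(x_n)=-\mathbb E\Delta_n$. Summation gives $nm_n^2\le\mathbb E\Delta_{1:n}+G^2\ell/(2\alpha)$, and (14) gives

$$\mathbb E\Delta_\tau\ge\mathcal M-\frac{G^2\ell^2}{2\alpha N}.$$

Apply (16) and sum over $K$ runs. $\square$

**Proof of Theorem 4(a).** Apply Lemma 3 with $v=z$. Here $U_n=nm_n^2$, $W_1=g$ and $\frac\alpha2\|x_n-z\|^2\le m_{n-1}^2$. Hence

$$nm_n^2\le g+\Delta_{1:n}+\theta^2\sum_{k<n}\frac{m_k^2}k.$$

By (14),

$$\mathbb E\Delta_\tau\ge\mathcal M-\frac\ell N\Big(g+\theta^2\sum_{k<N}\frac{m_k^2}k\Big). \tag{17}$$

Let $k_0=4\theta^2\ell$. The terms with $k\ge k_0$ subtract at most $\mathcal M/4$.

For the other terms we need an upper bound on $m_n$. By (1), (4) and strong convexity of $f_1$, every $x\in\mathcal X$ satisfies

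$$-\tfrac1nf_{1:n}(x)\le g-\tfrac\alpha2\|x-x_2\|^2+\sqrt{2\alpha}\,\xi_n\big(\|x-x_2\|+\|x_2-z\|\big)\le(\sqrt g+\xi_n)^2,$$

where we used $\frac\alpha2\|x_2-z\|^2\le g$. With (15), this gives $m_n\le\sqrt g+\frac\theta n\sum_{k<n}m_k$.

It follows by induction that $m_n\le n^\theta\sqrt g$. Indeed,

$$1+\frac\theta n\sum_{k<n}k^\theta\le1+\frac\theta{\theta+1}\Big(n^\theta-\frac1n\Big)\le n^\theta,$$

where the last step is the weighted arithmetic–geometric mean inequality $n^\theta+\theta/n\ge1+\theta$.

Substituting into (17) and using (16) gives

$$\mathbb E\Delta_\tau\ge\left(\frac3{4(1+2\theta)^2}-\frac{\ell\,(1+\theta^2k_0^{2\theta+1})}N\right)g.$$

For fixed $\theta$, the second term tends to zero as $N\to\infty$. This proves the stated decrease for all $N\ge N_1(\theta)$. Summing over runs gives $\sum_k\mathbb Eg(z_k)<\infty$. Hence $\sum_kg(z_k)<\infty$ almost surely, and continuity of $g$ shows that every limit point is stationary. $\square$
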